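# Long-Horizon Loss Exponents for Incentivizing Non-Myopic Agents in Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer uses private messages and its own actions to make non-myopic agents follow prescribed strategies, subject to common information based sequential rationality. We study its globally optimal reward over a long horizon $T$, for any number of agents, with hidden actions and no identifiability condition. We assume a finite time-invariant model whose strategy-independent beliefs are determined by an irreducible public state. We also assume that the designer's information and choices become public after one step, and that the agents' payoffs at the long-run optimum lie in the interior of what the designer can promise. The optimal reward is then $Tv^*-R_T$, where $v^*$ is the value of one linear program and $\max\{R_T,1\}=T^{\alpha+o(1)}$ for a rational $\alpha$. Either $\alpha\le 4/9$, or $\alpha$ is one of $2/3,\,4/7,\,8/15,\ldots$ or their limit $1/2$. In the second case $R_T=\Theta(T^\alpha)$, and $\alpha$ is computable in polynomial time from the length of a chain of audits that must themselves be audited. All of these exponents occur, and so does $4/9$.

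## I. Introduction

In many dynamic systems, the state is driven by self-interested agents whom a designer can influence only indirectly. If the agents care about the future, the designer can motivate them by making its later behavior depend on what it observes now. These promises must be kept, so each stage of the designer's problem is coupled to all later stages.

Sun and Nayyar [1] formulate this problem under *common information based sequential rationality* (CISR). They give a backward sequence of linear programs that is optimal for myopic agents, and show that it can be suboptimal for non-myopic agents. They leave open what the designer can attain in the latter case. The gap can be linear in the horizon (see Section VI).

One line of related work computes optimal strategies through promised values [2]. There are algorithms with relaxed incentive constraints for one agent [3] or a fixed number of agents [4], and exact or high-precision algorithms for two-player turn-taking games [5]. These results do not describe how the optimum depends on the horizon.

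A second line studies patient players. Limit payoffs are characterized in [6]–[8], and Rahman [9] shows that rare secret audits enlarge the set of behaviors that transfers can approximately enforce. Hörner and Takahashi [10] obtain convergence rates for repeated games. Sugaya and Wolitzky [11] find the power rates under pairwise identification, using martingale arguments. For allocation without money, Blanchard and Jaillet [12] show that the total loss is $O(\sqrt T)$, and [13] adds audits to that problem. The rate results closest to ours, [10]–[12], rely on identification conditions or on a particular incentive problem.

We consider the model of [1] with controlled dynamics, private information and arbitrary finite monitoring. We add assumptions of time invariance, delayed disclosure, irreducibility and interiority (Assumptions 2 and 3). Under them, we find the exponent of the designer's loss for every model, with CISR holding exactly after every history. We also list all exponents above $4/9$. They are $1/2$ and $2^k/(2^{k+1}-1)$ for $k\ge1$.

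Our approach assigns a price to each direction in which promised values can fluctuate. Prices determine the cost of enforcing a one-step plan, and these costs determine new prices. A martingale inequality shows that every feasible strategy pays the resulting costs. A block construction shows that some strategy pays little more.

The form of our result resembles the classification of partial monitoring games [14], where $T^{2/3}$ also balances sampling cost against noise. The exponents $2^k/(2^{k+1}-1)$ appear in batched bandits [15]. Our audit depth adapts facial reduction and the singularity degree [16], [17]. The use of semialgebraic functions to obtain rational exponents follows [18].

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbb 1_s$ is a unit vector, and $\mathbb E_t$ is expectation given $C_t$. We write $f\lesssim g$ if $f\le Cg$ for all large horizons, where $C$ depends only on the model and the prices under discussion. We write $f\asymp g$ if $f\lesssim g\lesssim f$, and $f\lessapprox g$ if $f\lesssim g$ up to a fixed power of the logarithm of the horizon.

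*Organization:* Section II describes the model. Section III gives the linear program and the main result. Sections IV and V prove the lower and upper bounds. Section VI contains examples, and Section VII concludes. Longer proofs are in the appendices.

## II. Model and Problem Formulation

A designer and $K$ agents control the system
$$X_{t+1}=f(X_t,U_t^{0:K},N_t),\qquad t=1,\ldots,T.$$
The noises $N_t$ are i.i.d. and independent of the initial variables. All variables are finite-valued.

At time $t$, everyone knows the common information $C_t$. The designer also knows $P_t^0$, and draws messages and an action $(M_t^{1:K},U_t^0)$ from $g_t^d(\cdot\mid P_t^0,C_t)$. Agent $i$ has private information $P_t^i$, receives $M_t^i$, and plays $U_t^i=g_t^i(M_t^i,P_t^i,C_t)$. The rewards are $r^i(X_t,U_t^{0:K})$, with $i=0$ for the designer. The designer wants the agents to use prescribed strategies $h=(h^1,\ldots,h^K)$.

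Our first assumption collects those of [1].

**Assumption 1.**

1. $P_{t+1}^0$ is a fixed function of $(X_t,P_t^0,U_t^{0:K},M_t^{1:K},N_t)$, and $P_{t+1}^i$ is a fixed function of $(X_t,P_t^i,U_t^{0:K},M_t^i,N_t)$.
2. $C_{t+1}=(C_t,Z_{t+1})$, where $Z_{t+1}$ is a fixed function of $(X_t,P_t^{0:K},U_t^{0:K},M_t^{1:K},N_t)$.
3. The conditional law of $(X_t,P_t^{0:K})$ given $C_t$ does not depend on the strategies.

**Assumption 2.**

1. *Time invariance.* The spaces and functions of the model do not depend on $t$ or $T$. The belief in Assumption 1 equals $\pi_{S_t}$, where the *public state* $S_t$ is a function of $C_t$ with values in a fixed finite set $\mathcal S$. The state $S_{t+1}$ is a fixed function of $(S_t,Z_{t+1})$, and $h^i$ is a fixed function of $(M_t^i,P_t^i,S_t)$.
2. *Delayed disclosure.* $Z_{t+1}$ includes $(P_t^0,M_t^{1:K},U_t^0)$.
3. *Irreducibility.* If the agents use $h$ and the designer uses any time-invariant rule $g^d(\cdot\mid P_t^0,S_t)$, then $S_t$ is an irreducible Markov chain.

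For example, $S_t$ may be a publicly observed controlled state with positive transition probabilities, with private signals drawn afresh given $S_t$. The agents' actions and private information need never be revealed.

**Definition 1.** Let $W_t(c_t)\in\mathbb R^K$ be the agents' expected rewards from time $t$ to $T$ under $(g^d,h)$, given $c_t$. We call $g^d$ *feasible* if $h$ satisfies CISR. That is, for every $i$, $t$ and possible $c_t$, no strategy of agent $i$ yields more than $W_t^i(c_t)$ when the others use $(g^d,h^{-i})$.

**Problem 1.** Maximize $\mathbb E^{(g^d,h)}\sum_{t=1}^T r^0(X_t,U_t^{0:K})$ over feasible $g^d$.

Let $J_T^*$ be the optimal value. We assume throughout that, from each public state, a feasible strategy exists for some positive horizon.

## III. Reformulation and Main Result

### A. One-step constraints

A *move* at $s$ is a tuple $j=(s,p^0,m^{1:K},u^0)$ with $\pi_s(p^0)>0$. A *plan* at $s$ is a distribution $x$ on these moves whose $p^0$-marginal is that of $\pi_s$. Choosing $g_t^d(\cdot\mid\cdot,c_t)$ amounts to choosing a plan $x_t$.

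An *outcome* $z$ is a possible value of $(S_t,Z_{t+1})$. It determines the move $j(z)$ and the next public state $s(z)$. Given move $j$ and the strategies $h$, let $r_j^0\in\mathbb R$ and $r_j\in\mathbb R^K$ be the expected rewards. Let $P_z$ be the probability of $z$ given $j(z)$. We call $z$ *on path* if $P_z>0$.

A *deviation* $d=(i,m^i,p^i,u)$ replaces agent $i$'s prescribed action at $(m^i,p^i)$ by $u$. Let $\Delta_j^d$ be its immediate expected gain given $j$, and let $P_z^d$ be the resulting outcome probabilities. For a plan $x$ at $s$ and vectors $y_z\in\mathbb R^K$, consider
$$\sum_j x_j\Delta_j^d+\sum_z(P_z^d-P_z)\,y_z^i\le0\qquad\text{for all }d=(i,m^i,p^i,u).\tag{1}$$

By [1, Theorem 1], $g^d$ is feasible if and only if (1) holds at every $t$ and $c_t$ for the pair
$$p_t=(x_t,y_t),\qquad y_{t,z}=x_{t,j(z)}W_{t+1}(c_t,z),\qquad W_{T+1}=0.$$
That theorem is stated for two agents, but its proof treats one agent at a time and applies to any $K$. Note that (1) is unchanged if a vector depending only on $j(z)$ is added to $y_z$.

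For a set $J$ of moves at $s$, consider the polyhedron of pairs $(x,y)$ satisfying (1) with $y_z=0$ whenever $j(z)\notin J$. The *support* of a set of pairs is the set of moves to which some member gives positive probability. Start with all moves, and repeatedly replace $J$ by the support of this polyhedron. The sets decrease to a limit $J_s$. Let $\mathcal P_s$ be the corresponding polyhedron, and fix $p^{\sharp,s}\in\mathcal P_s$ whose plan is positive on $J_s$.

Every pair $p_t$ of a feasible strategy lies in $\mathcal P_{S_t}$. Indeed, $y_t$ vanishes on the moves that $x_t$ does not use, so $p_t$ survives every round.

### B. The linear program

For $x$ at state $s$, define the *stage vector*
$$\varphi(x)=\sum_jx_j\Big(r_j,\ \sum_{z:j(z)=j}P_z\mathbb 1_{s(z)}-\mathbb 1_s,\ 1\Big)\in\mathcal E:=\mathbb R^K\times\mathbb R^{\mathcal S}\times\mathbb R.$$
We identify $v\in\mathbb R^K$ with $(v,0,0)\in\mathcal E$. Let $\widehat{\mathcal P}_s$ be the cone obtained from the constraints of $\mathcal P_s$ by replacing the marginal $\pi_s(p^0)$ with $\pi_s(p^0)\sum_jx_j$. Define
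$$\mathbf{LP}:\qquad v^*=\max\sum_s\sum_jx_j^sr_j^0\quad\text{s.t.}\quad(x^s,y^s)\in\widehat{\mathcal P}_s,\quad\sum_s\varphi(x^s)\in\mathbb R^K\times\{0\}\times\{1\}.$$
A feasible solution consists of one pair from each $\mathcal P_s$, weighted by the stationary distribution of the induced chain. The first component of $\sum_s\varphi(x^s)$ is the agents' average reward $\bar r$. Let $\mathcal V$ be the polytope of the values of $\bar r$ at optimal solutions.

**Assumption 3 (Interiority).** There is $\kappa>0$ such that the following holds for all large $n$. From every public state, each $w$ with $\operatorname{dist}(w,n\mathcal V)\le\kappa n$ is the agents' value vector of some feasible strategy with horizon $n$.

**Remark 1.** Take a model that is feasible for all states and horizons, with agents' rewards in $[-1,1]$. Let the designer also add a payment $e^i\in\{-3,0,3\}$ to each agent's reward, at a positive cost whenever $e\ne0$. Then Assumption 3 holds. Removing payments preserves (1), so optimal solutions do not use them and $\mathcal V\subseteq[-1,1]^K$. Adding independent payments to a feasible strategy reaches all of $n[-2,2]^K$.

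**Lemma 1.** Under Assumptions 1 and 2, the following hold.

1. There is a linear function $\ell(x)$ whose minimum on every $\mathcal P_s$ is zero, such that each feasible strategy earns $Tv^*-\Lambda+O(1)$, where $\Lambda=\mathbb E\sum_t\ell(x_t)$.
2. Under every feasible strategy, the expected number of visits to each state is $\gtrsim T$.
3. Choose one pair from each $\mathcal P_s$, with transition matrix $P$ and stationary row vector $q$. Uniformly over these choices, $q_s\gtrsim1$, the matrix $(I-P+\mathbf 1q)^{-1}$ is bounded, and $\operatorname{dist}(\bar r,\mathcal V)\lesssim\max_s\ell(x^s)$.
4. For each initial state and horizon, the values $(W_1,\Lambda)$ of feasible strategies form a compact convex set.

*Proof.* Let $b^0$ be optimal multipliers for the flow constraints of $\mathbf{LP}$, and put
$$\ell(x)=\sum_jx_j\Big(v^*+b^0(s)-r_j^0-\sum_{z:j(z)=j}P_zb^0(s(z))\Big).$$
Duality gives $\ell\ge0$. Every state has positive stationary probability, so a solution is optimal exactly when $\ell=0$ in every state. Telescoping proves part 1. The same argument, applied to the program minimizing the frequency of a given state, proves part 2.

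The stationary vector and the inverse matrix are smooth functions on the compact set of stationary plans. Decomposing a plan into vertices shows that it lies within $O(\ell)$ of a zero-loss plan. This proves part 3.

Compactness in part 4 is immediate. For convexity, induct on the horizon. Given strategies with first plans $x'$ and $x''$, use $x=\theta x'+(1-\theta)x''$. After a move with $x_j>0$, mix the two continuations with weight $\theta x_j'/x_j$ on the first. After any other move, use either continuation. Then $y$, $W_1$ and $\Lambda$ are the corresponding convex combinations, so (1) holds. ∎

### C. Audit depth

For $p=(x,y)$ and an on-path outcome $z$ with move $j$, define
$$\eta_z(p)=(y_z,-x_j\mathbb 1_{s(z)},0)-\sum_{z':j(z')=j}P_{z'}(y_{z'},-x_j\mathbb 1_{s(z')},0).$$
This linear function measures the fluctuation in promises and state that follows $j$. Let $\Pi$ be the orthogonal projection of $\mathcal E$ onto the orthogonal complement of
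$$\operatorname{span}\{\varphi(x):(x,y)\in\textstyle\bigcup_s\mathcal P_s,\ \ell(x)=0\}.$$
Checking vertices gives
$$|\Pi\varphi(x)|\lesssim\ell(x)\quad\text{on every }\mathcal P_s.\tag{2}$$

**Definition 2.** Let $\mathcal P_s^1=\{p\in\mathcal P_s:\ell(x)=0\}$. Let $J_s^i$ be the support of $\mathcal P_s^i$, and set
$$\mathcal P_s^{i+1}=\{p\in\mathcal P_s^i:\Pi\eta_z(p)=0\text{ for all on-path }z\text{ with }j(z)\notin J_s^i\}.$$
The *audit depth* $k\in\{1,2,\ldots,\infty\}$ is the supremum of the indices $i$ such that $\mathcal P_s^i\ne\emptyset$ for all $s$. The model is *quiet* if every $\mathcal P_s^1$ contains a pair with $\Pi\eta_z=0$ for all on-path $z$.

Each round forbids costly incentives that rely on moves no longer in use. A quiet model has $k=\infty$.

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $R_T=Tv^*-J_T^*$.

1. $R_T$ is bounded below, and $\max\{R_T,1\}=T^{\alpha+o(1)}$ for a rational $\alpha\in[0,2/3]$. If $\alpha>0$, then $T^\alpha\lessapprox R_T\lessapprox T^\alpha$.
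2. If $k<\infty$, then $R_T\asymp T^{2^k/(2^{k+1}-1)}$.
3. If $k=\infty$ and the model is not quiet, then $R_T\asymp\sqrt T$.
4. If the model is quiet, then $\alpha\le4/9$.

For rational data, $v^*$, $k$ and quietness can be determined in time polynomial in the size of the tables $\pi_s,r_j^0,r_j,\Delta_j^d,P_z,P_z^d$.

The proof is completed in Section V.

## IV. Prices and Lower Bounds

**Definition 3.** A *price* is a family of seminorms on $\mathcal E$ of the form $\rho(v)=\sum_lT^{-\mu_l}|Q_lv|$. The sum is finite, the linear maps $Q_l$ are fixed, and each $\mu_l\in[0,1]$ is rational. Define
$$L_\rho(p)=\ell(x)+\frac1T+\sum_{z\text{ on path}}\frac{\rho(\eta_z(p))}{\sqrt{Tx_{j(z)}+1}},\qquad B_\rho=\max_s\inf_{p\in\mathcal P_s}L_\rho(p),\qquad\bar L_\rho=L_\rho+B_\rho.$$
The price is *chargeable* if $\mathbb E\sum_t\rho(\varphi(x_t))\lessapprox\Lambda+1$ uniformly over feasible strategies.

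For $p,p'\in\mathcal P_s$, $\delta\in[0,1]$ and $\varepsilon\in[1/T,1]$, the triangle inequality gives
$$L_\rho((1-\delta)p+\delta p')\le L_\rho(p)+L_\rho(p'),\qquad L_\rho((1-\varepsilon)p+\varepsilon p^{\sharp,s})\le L_\rho(p)+O(\varepsilon).\tag{3}$$
Mixing a fixed zero-loss pair with $p^{\sharp,s}$ at weight $T^{-1/3}$ shows that $1/T\le B_\rho\lesssim T^{-1/3}$.

**Lemma 2.** If $\rho$ is chargeable, then $\mathbb E\sum_t\bar L_\rho(p_t)\lessapprox\Lambda+1$ for every feasible strategy. In particular, $TB_\rho\lessapprox\Lambda+1$.

*Proof.* See Appendix A. ∎

The next definition turns costs back into prices.

**Definition 4.** A price $\rho'$ is a *successor* of $\rho$ if the following hold.

1. $\rho'(\varphi(x))\lesssim\bar L_\rho(p)$ for all $p=(x,y)\in\bigcup_s\mathcal P_s$.
2. There is a fixed number of pairs $p^{(l)}\in\bigcup_s\mathcal P_s$, depending on $T$ but uniformly bounded, such that every $v$ in the span of the stage vectors can be written as
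$$v=\sum_l\lambda_l\varphi(x^{(l)}),\qquad\sum_l|\lambda_l|\lesssim|v|,\qquad\sum_l|\lambda_l|\bar L_\rho(p^{(l)})\lesssim\rho'(v)+\frac{|v|}T.\tag{4}$$

Here and below, stage vectors are those of pairs in $\bigcup_s\mathcal P_s$.

**Lemma 3.** Every price $\rho$ has a successor. Moreover, $TB_\rho\asymp T^a$ for a rational $a\in[0,2/3]$, and each $\mathcal P_s$ contains uniformly bounded pairs with $L_\rho\lesssim B_\rho$.

*Proof.* See Appendix B. ∎

Set $\rho_0=0$ and $\rho_1=|\Pi\,\cdot|$. Then $\rho_1$ is a successor of $\rho_0$. The first condition is (2). For the second, choose zero-loss pairs whose stage vectors form a basis of $\ker\Pi$, and extend them to a basis of the span of all stage vectors.

For $\nu\ge1$, let $\rho_{\nu+1}$ be the sum of $\rho_\nu$ and a successor of $\rho_\nu$. Write $L_\nu$, $\bar L_\nu$ and $B_\nu$ for the quantities associated with $\rho_\nu$. They are nondecreasing in $\nu$. By induction,
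$$\rho_\nu(\varphi(x))\lesssim\bar L_\nu(p),\tag{5}$$
and $\rho_{\nu+1}$ is itself a successor of $\rho_\nu$. Lemma 2 then shows that every $\rho_\nu$ is chargeable.

**Lemma 4.** In the cases of parts 2, 3 and 4 of Theorem 1, $TB_1$ has order $T^{2^k/(2^{k+1}-1)}$, $\sqrt T$ and $1$, respectively.

*Proof.* See Appendix C. ∎

## V. Feasible Strategies and Upper Bounds

For each initial state, take the least $\Lambda$ among feasible strategies with horizon $n$ and agents' value vector $w$. Let $\Psi_n(w)$ be the maximum over initial states, with value $+\infty$ if some state has no such strategy. Put
$$D_n=\{w:\operatorname{dist}(w,n\mathcal V)\le\kappa n/4\},\qquad\Psi_n^*=\min_{w\in D_n}\Psi_n(w).$$
By Lemma 1 and Assumption 3, $\Psi_n$ is convex, nonnegative, and $O(n)$ within distance $\kappa n$ of $n\mathcal V$. It is therefore $O(1)$-Lipschitz within distance $\kappa n/2$. At horizon $n$, prices and costs are evaluated at $T=n$.

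**Definition 5.** Let $\beta\in(0,1]$. We call $(\rho,\beta)$ *absorbing* if there is a constant $C$ with the following property. For all large $n$ and all $H>0$, some $w\in D_n$ satisfies
$$\Psi_n(w+v)\le\Psi_n^*+H(\log n)^C$$
for every $v\in\mathbb R^K$ with $\rho(v)+n^{\beta-1}|v|\le H$ and $|v|\le n/C$.

Thus the designer can honor a change $v$ in its promises at roughly the stated price.

The pair $(\rho_0,1)$ is absorbing. Let $w^*$ attain $\Psi_n^*$, fix $u\in\mathcal V$, and put $\theta=\min\{1,H/(\kappa n)\}$. Take $w=(1-\theta)w^*+\theta nu$, and apply convexity to $w+v=(1-\theta)w^*+\theta(nu+v/\theta)$.

**Lemma 5.** Suppose Assumptions 1–3 hold and $(\rho_\nu,\beta)$ is absorbing. Then $\Psi_n^*\lessapprox nB_\nu+n^{2\beta/3}$, and $(\rho_{\nu+1},2\beta/3)$ is absorbing.

*Proof.* See Appendix D. ∎

**Lemma 6.** Under Assumptions 1–3, if $TB_1\gtrsim\sqrt T$, then $R_T\asymp TB_1$.

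*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* By Lemma 1, $R_T=\min\Lambda+O(1)$, and $0\le\min\Lambda\le\Psi_T^*$. Write $TB_\nu\asymp T^{\alpha_\nu}$. The rationals $\alpha_\nu\in[0,2/3]$ are nondecreasing. By Lemma 5, $(\rho_\nu,(2/3)^\nu)$ is absorbing for every $\nu$. Lemmas 2 and 5 therefore give
$$T^{\alpha_\nu}\ \lessapprox\ \max\{R_T,1\}\ \lessapprox\ T^{\alpha_\nu}+T^{(2/3)^{\nu+1}}.\tag{6}$$
If $\alpha_\nu\ge(2/3)^{\nu+1}$ for some $\nu$, part 1 holds with $\alpha=\alpha_\nu$. Otherwise monotonicity forces every $\alpha_\nu$ to be zero, and part 1 holds with $\alpha=0$.

Parts 2 and 3 follow from Lemmas 4 and 6. Part 4 follows from Lemma 4 and (6) with $\nu=1$.

Each support in Section III can be found with one linear program per move. Supports decrease, so the number of rounds is at most linear in the number of moves. Finally, $v^*$, $\ell$ and a basis of $\ker\Pi$ come from polynomially many linear programs of polynomial size. ∎

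## VI. Examples

**Theorem 2.** For every integer $k\ge1$, there is a one-agent model satisfying Assumptions 1–3 with $\alpha=2^k/(2^{k+1}-1)$. There is also such a model with $\alpha=1/2$, and a two-agent model satisfying these assumptions with $\alpha=4/9$.

*Proof.* All the models have one state, one message and no private information. The prescribed action is $0$. The common information records the designer's actions and the signals described below.

*A chain of audits.* The designer chooses a test $a\in\{0,\ldots,k\}$ and a payment $e\in\{-1,0,1\}$. The agent chooses $u\in\{0,\ldots,k\}$. The rewards are
$$r^0=-\mathbf 1\{a=0\}-|e|,\qquad r^1=e+\mathbf 1\{u=a\ge1\}.$$
A binary signal equals $1$ with probability $3/4$ if $u=a+1$, and is fair otherwise. Thus deviation $i$ is profitable under test $i$ and is detected only by test $i-1$.

Here $v^*=0$ and $\mathcal V=\{0\}$. Test $0$ with independent payments delivers every value in $[-n,n]$, so Assumption 3 holds. Indexing outcomes by test, payment and signal, (1) reads
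$$\sum_ex_{(i,e)}\le\frac14\sum_e\big(y_{(i-1,e,0)}-y_{(i-1,e,1)}\big),\qquad i=1,\ldots,k.$$
The condition $\Pi\eta=0$ on a move says that its two values of $y$ agree. Hence $J^i=\{(i,0),\ldots,(k,0)\}$ for $i\le k$, and $\mathcal P^{k+1}=\emptyset$. The audit depth is $k$.

*The exponent $1/2$.* Take $k=1$, but bias the signal when $u=a=1$ instead. The free test now enforces itself, so the depth is infinite. Its two values of $y$ must differ unless those of another move do, so the model is not quiet.

*The exponent $4/9$.* Two agents have actions in $\{0,1\}$. The designer chooses $a\in\{\mathsf A,\mathsf B,\mathsf C\}$ and $e\in\{-2,0,2\}^2$. The rewards are
$$\begin{aligned}r^0&=-\mathbf 1\{a=\mathsf C\}-|e^1|-|e^2|,\\ r^1&=e^1+\mathbf 1\{a=\mathsf B\}+\mathbf 1\{a=\mathsf A,\,u^1=1\},\\ r^2&=e^2+\mathbf 1\{a=\mathsf B,\,u^2=1\}.\end{aligned}$$
There are two conditionally independent binary signals. Signal $i$ is fair unless $a=\mathsf C$ and $u^i=1$, in which case it equals $1$ with probability $3/4$.

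Now $v^*=0$, $\mathcal V=[0,1]\times\{0\}$, and $|\Pi v|=|v^2|$ for $v\in\mathbb R^2$. Using $\mathsf C$ with independent payments verifies Assumption 3. The zero-loss plan $\mathsf A$ needs no incentives for agent 2, so the model is quiet and $\alpha\le4/9$.

For the converse, write $x(a)$ for the probability of $a$, and put $\delta=\ell(x)+1/T$. Then $x(\mathsf C)\le\delta$. By (1), $x(\mathsf A)\lesssim\sum|\eta_z^1|$ and $x(\mathsf B)\lesssim\sum|\eta_z^2|$, where the sums run over outcomes of $\mathsf C$. Therefore
$$L_1(p)\gtrsim\delta+\frac{x(\mathsf B)}{\sqrt{T\delta}}\gtrsim T^{-1/3}x(\mathsf B).$$
Agent 1's expected reward is $O(x(\mathsf B)+\ell(x))$. By Lemma 2, the price $\rho(v)=\rho_1(v)+T^{-1/3}|v^1|$ is thus chargeable. It satisfies $L_\rho\ge L_1$ and
$$L_\rho(p)\gtrsim\delta+\frac{T^{-1/3}x(\mathsf A)}{\sqrt{T\delta}}\gtrsim T^{-5/9}x(\mathsf A).$$
Since $x(\mathsf A)+x(\mathsf B)+x(\mathsf C)=1$, we get $B_\rho\gtrsim T^{-5/9}$. Lemma 2 gives $\alpha\ge4/9$. ∎

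In the chain of audits, the backward procedure of [1] selects test $0$ and no payment at the last step. The continuation values are then constant, so it makes the same choice at every step and earns $-T$. The optimum is $-\Theta(T^{2^k/(2^{k+1}-1)})$.

## VII. Discussion and Conclusion

### A. Scope of the results

The lower bounds do not use Assumption 3, but the upper bounds do. That assumption excludes binding participation constraints, which are common when information is the designer's only instrument. It also excludes optima on the agents' efficiency frontier, so Theorem 1 does not subsume [10]–[12]. We have not determined which rationals below $4/9$ occur, or the exact order of $R_T$ when $\alpha=0$.

### B. Conclusion

Under Assumptions 1–3, one linear program gives the long-run value of the non-myopic problem of [1], and the finite-horizon loss has a rational exponent. Above $4/9$, the audit depth determines this exponent and the upper and lower bounds agree up to constants.

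## Appendix A: Proof of Lemma 2

Let $Y_1=0,\ldots,Y_{T+1}$ be a Euclidean martingale with increments $\xi_t$. For $H>0$, put $\psi_H(\xi)=\min\{|\xi|^2/H,|\xi|\}$. We claim that
$$\mathbb E\sum_t\min\{H/T,\ \mathbb E_t\psi_H(\xi_t)\}\le24\,\mathbb E|Y_{T+1}|.\tag{7}$$
The Hessian of $F(v)=\sqrt{H^2+|v|^2}$ is at least $I/(5^{3/2}H)$ on $|v|\le2H$. Hence, for $|v|\le H$,
$$F(v+\xi)-F(v)-\nabla F(v)\cdot\xi\ge\psi_H(\xi)/23.$$
This follows from Taylor's theorem if $|\xi|\le H$, and from convexity in $\xi$ otherwise.

Let $\tau$ be the first time that $|Y_t|>H$, capped at $T+1$. The terms of (7) with $t<\tau$ contribute at most $23(\mathbb EF(Y_\tau)-H)\le23\,\mathbb E|Y_\tau|$. The others contribute at most $H\,\mathbb P(\tau\le T)\le\mathbb E|Y_\tau|$. Since $\mathbb E|Y_\tau|\le\mathbb E|Y_{T+1}|$, (7) follows.

Now fix a feasible strategy and put $A_t=(W_t(C_t),-\mathbb 1_{S_t},T-t+1)$. Then
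$$A_t=\varphi(x_t)+\mathbb E_tA_{t+1}.\tag{8}$$
Fix a linear map $Q$ and take $\xi_t=Q(A_{t+1}-\mathbb E_tA_{t+1})$. By (8), $Y_{T+1}$ equals $Q(\sum_t\varphi(x_t)+A_{T+1})$ minus its conditional mean given $C_1$. As $A_{T+1}$ is bounded,
$$\mathbb E|Y_{T+1}|\lesssim1+\mathbb E\sum_t|Q\varphi(x_t)|.$$

Write $\xi_t(z)$ for the increment after outcome $z$, and define
$$\chi_t=\max_{z\text{ on path}}\frac{x_{t,j(z)}|\xi_t(z)|}{\sqrt{Tx_{t,j(z)}+1}}.$$
For a maximizing $z$ with move $j$, we have $x_{t,j}|\xi_t(z)|\ge\chi_t$ and $x_{t,j}|\xi_t(z)|^2\ge T\chi_t^2$. So $\chi_t\ge H/T$ implies $\mathbb E_t\psi_H(\xi_t)\gtrsim H/T$. By (7),
$$\frac HT\,\mathbb E\,\#\{t:\chi_t\ge H/T\}\lesssim1+\mathbb E\sum_t|Q\varphi(x_t)|.\tag{9}$$
Since $\chi_t\lesssim T$, summing over $H=1,2,4,\ldots,O(T^2)$ yields
$$\mathbb E\sum_t\chi_t\lessapprox1+\mathbb E\sum_t|Q\varphi(x_t)|.$$

The vector $Q\eta_z(p_t)$ is $x_{t,j(z)}$ times the difference between $\xi_t(z)$ and its mean given the move. A term $T^{-\mu}|Q\,\cdot|$ of $\rho$ therefore contributes $O(T^{-\mu}\chi_t)$ to $L_\rho(p_t)$. Summing over the terms of a chargeable $\rho$ gives $\mathbb E\sum_tL_\rho(p_t)\lessapprox\Lambda+1$. Finally, $TB_\rho\lesssim\mathbb E\sum_tL_\rho(p_t)$ by part 2 of Lemma 1. ∎

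## Appendix B: Proof of Lemma 3

We use two standard tools.

*Hoffman's bound* [19]. If the system $Au\le b$ is solvable, the distance from any point to its solution set is at most a constant times that point's largest violation. The constant depends only on $A$. If a fixed system is unsolvable, Farkas' lemma bounds the largest violation away from zero.

*Semialgebraic functions* [20]. Infima over semialgebraic families are semialgebraic, and such families admit semialgebraic selections. As $T\to\infty$, a bounded semialgebraic function of $T$ converges, and a positive one is $\asymp T^a$ for a rational $a$.

The function $L_\rho(p)$ is semialgebraic in $(p,T)$, which proves the assertion about $TB_\rho$.

*Rescaling.* Fix a linear map $G$. Let $p\in\mathcal P_s$ have $G\varphi(x)\ne0$, and put $u=\min\{1,|G\varphi(x)|\}$. Consider the following linear system in $\tilde p\in\widehat{\mathcal P}_s$:
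$$\tilde x\ge x,\qquad G\varphi(\tilde x)=\frac{G\varphi(x)}u,\qquad\ell(\tilde x)\le\frac{\ell(x)}u,\qquad\|Q\eta_z(\tilde p)\|_\infty\le\frac{\|Q\eta_z(p)\|_\infty}u.$$
Here $Q$ ranges over the maps in $\rho$, and $z$ over on-path outcomes. The matrix of this system does not depend on $p$ or $T$. The point $p/u$ solves it, and the origin violates it by $O(1)$. By Hoffman's bound it has a solution of norm $O(1)$, and the mass of that solution is at least one. Dividing by the mass gives a bounded $\hat p\in\mathcal P_s$ with
$$|G\varphi(\hat x)|\gtrsim1,\qquad\bar L_\rho(\hat p)\lesssim\frac{\bar L_\rho(p)}{|G\varphi(x)|}.\tag{10}$$
The same argument with $u=1$ and no constraint involving $G$ gives bounded pairs with $L_\rho\lesssim B_\rho$.

*Choice of a basis.* We choose $p^{(1)},p^{(2)},\ldots$ so that their stage vectors converge to linearly independent limits as $T\to\infty$. Suppose the first $l-1$ limits do not yet span all stage vectors. Let $G_l$ be the orthogonal projection onto their orthogonal complement, and put
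$$\theta_l=\inf\big\{\bar L_\rho(p)/|G_l\varphi(x)|:\ p\in\textstyle\bigcup_s\mathcal P_s,\ G_l\varphi(x)\ne0\big\}.$$
Then $1/T\lesssim\theta_l\lesssim1$, so $\theta_l\asymp T^{-\mu_l}$ for a rational $\mu_l\in[0,1]$. By (10), there is a bounded semialgebraic selection $p^{(l)}$ with $|G_l\varphi(x^{(l)})|\gtrsim1$ and $\bar L_\rho(p^{(l)})\lesssim\theta_l$. Its stage vector converges to a limit outside the span of the earlier limits.

Continue until the limits form a basis, and set $\rho'(v)=\sum_lT^{-\mu_l}|G_lv|$. The first condition of Definition 4 holds by the definition of $\theta_l$.

For large $T$, the vectors $\varphi(x^{(l)})$ are close to a fixed basis. So $v=\sum_l\lambda_l\varphi(x^{(l)})$ with $\sum_l|\lambda_l|\lesssim|v|$. Apply $G_l$ to this identity. The vectors $G_l\varphi(x^{(i)})$ with $i\ge l$ have independent limits, while $|G_l\varphi(x^{(i)})|\lesssim\theta_i/\theta_l$ for $i<l$. Hence
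$$\theta_l|\lambda_l|\lesssim\theta_l|G_lv|+\sum_{i<l}\theta_i|\lambda_i|.$$
Induction on $l$ gives $\sum_l\theta_l|\lambda_l|\lesssim\rho'(v)$, which proves (4). ∎

## Appendix C: Proof of Lemma 4

The quantity $B_1$ is a maximum over states, and the claimed exponents decrease with the depth. It therefore suffices to treat one state with its own depth $k$. We drop the index $s$ and set $J^0=J_s$. For $H\ge1$, define
$$\delta_i=\frac{H^2}T\,H^{-2^{1-i}}.$$
Then $\delta_1=H/T$ and $\delta_{i+1}=\sqrt{H^2\delta_i/T}\ge\delta_i$.

*Lower bounds.* Let $p\in\mathcal P$ and $H=TL_1(p)\ge1$. Then
$$\ell(x)\le\delta_1,\qquad|\Pi\eta_z(p)|\le\frac HT\sqrt{Tx_{j(z)}+1}.\tag{11}$$
Thus $p$ violates the system defining $\mathcal P^1$ by at most $\delta_1$. Suppose it violates the system defining a nonempty $\mathcal P^i$ by $O(\delta_i)$. Hoffman's bound gives $x_j\lesssim\delta_i$ for $j\notin J^i$. By (11), $p$ then violates the system defining $\mathcal P^{i+1}$ by $O(\delta_{i+1})$.

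If $k<\infty$, the system defining $\mathcal P^{k+1}$ is unsolvable. So $\delta_{k+1}\gtrsim1$, which means $H\gtrsim T^{2^k/(2^{k+1}-1)}$.

If no pair of $\mathcal P^1$ has $\Pi\eta=0$, then (11) shows that $p$ violates this unsolvable system by $O(H/\sqrt T)$. So $H\gtrsim\sqrt T$.

*Upper bounds.* Let $k<\infty$ and $H=T^{2^k/(2^{k+1}-1)}$, so that $\delta_{k+1}=1$. Put $p^{[0]}=p^{\sharp}$, and fix $p^{[i]}\in\mathcal P^i$ with plan positive on $J^i$ for $1\le i\le k$. Let $p$ be their convex combination with weights proportional to $\delta_{i+1}$. Then $\ell(x)\lesssim H/T$.

Consider $j\in J^i\setminus J^{i+1}$ with $i<k$. We have $x_j\gtrsim\delta_{i+1}$. The pairs $p^{[l]}$ with $l\ge i+2$ have $\Pi\eta=0$ on this move, so $|\Pi\eta_z(p)|\lesssim\delta_{i+2}$. The move thus contributes $O(\delta_{i+2}/\sqrt{T\delta_{i+1}})=O(H/T)$ to $L_1(p)$. Moves in $J^k$ contribute $O(T^{-1/2})$, which is also $O(H/T)$.

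If $k=\infty$, the sets $\mathcal P^i$ stabilize. A pair of maximal support in the limit has $\Pi\eta=0$ off its support, so $L_1\lesssim T^{-1/2}$. A zero-loss pair with $\Pi\eta=0$ has $L_1=1/T$. ∎

## Appendix D: Proof of Lemma 5

Write $\rho=\rho_\nu$, and put
$$m=\lfloor n/2\rfloor,\qquad\varepsilon=n^{2\beta/3-1},\qquad\|v\|=\rho(v)+n^{\beta-1}|v|.$$
Prices at horizons $n$ and $n-m$ differ by bounded factors.

For $H\ge n\varepsilon$, an *$H$-scheme* is a choice of pairs $p^s\in\mathcal P_s$ satisfying, with fixed implied constants,
$$|p^s|\lesssim1,\qquad x_j^s\gtrsim\varepsilon\ \ (j\in J_s),\qquad\bar L_\nu(p^s)\lesssim H/n,\qquad\operatorname{dist}(\bar r,\mathcal V)\le\kappa/4.$$

*Step 1: One block.* We find $w_H\in D_{n-m}$ such that every $H$-scheme satisfies
$$\Psi_n(m\bar r+w_H)-\Psi_{n-m}^*\lessapprox H.\tag{12}$$
Note that $m\bar r+w_H\in D_n$, since $\mathcal V$ is convex.

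Let $P$ and $q$ be as in Lemma 1, and let $r(s)$ be the agents' expected reward at $s$. Put $F=(I-P+\mathbf 1q)^{-1}$ and $b=Fr$. Then $b$ is bounded and $r+Pb-b=\bar r$.

For outcomes whose move lies in $J_s$, let $\xi_z$ be $y_z/x_{j(z)}-b(s(z))$ minus its mean given the move. Put $\xi_z=0$ for other outcomes. Then $|\xi_z|\lesssim1/\varepsilon$ for all $z$, on or off path.

For states $s,s'$, the bounded row vector $\omega=(\mathbb 1_s-\mathbb 1_{s'})F$ sums to zero and satisfies $\omega(I-P)=\mathbb 1_s-\mathbb 1_{s'}$. Hence
$$\big(b(s)-b(s'),\ \mathbb 1_{s'}-\mathbb 1_s,\ 0\big)=\sum_\sigma\omega_\sigma\varphi(x^\sigma).$$
By (5), this vector has price $O(H/n)$. For an on-path $z$ with move $j\in J_s$, it follows that $\rho(\xi_z)\lesssim\rho(\eta_z)/x_j+H/n$. Using $nx_j\gtrsim1$ and $n^{\beta-1}\varepsilon^{-1/2}=\varepsilon\sqrt n$, we obtain
$$\sqrt{x_j}\,|\xi_z|\lesssim\varepsilon^{-1/2},\qquad\sqrt{x_j}\,\|\xi_z\|\lesssim H/\sqrt n.\tag{13}$$

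The designer plays the stationary plans for up to $m$ steps. After $t$ steps, with states $s_0,\ldots,s_t$ and outcomes $z_1,\ldots,z_t$, it promises
$$w_t=(m-t)\bar r+w_H+\zeta_t,\qquad\zeta_t=b(s_t)-b(s_0)+\sum_{i\le t}\xi_{z_i}.$$
The block ends when $t=m$ or $|\zeta_t|>\kappa n/16$. Each increment is $o(n)$, so on every history the block ends with $w_t$ within $\kappa(n-t)/2$ of $(n-t)\mathcal V$. The designer then continues with a feasible strategy that delivers $w_t$ at loss at most $\Psi_{n-t}(w_t)$.

Within the block, $w_t$ equals $r(s_t)$ plus the conditional mean of $w_{t+1}$. By backward induction, the promises are therefore the true values after every history. Also, $x_{j(z)}w_{t+1}(z)-y_z$ depends on $z$ only through its move. So (1) holds and the strategy is feasible.

We now use Freedman's inequality [21]. If a real martingale has increments bounded by $a$ and total conditional variance at most $a^2$, then its maximum absolute value exceeds $ua$ with probability at most $2\exp(-u^2/(2+2u))$. Apply this to each coordinate of each term of $\|\cdot\|$, and to each Euclidean coordinate. By (13) and $nx_j\gtrsim1$, with probability at least $1-1/n$,
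$$\max_t\|\zeta_t\|\lesssim H\log n,\qquad\max_t|\zeta_t|\lesssim\sqrt{n/\varepsilon}\,\log n=o(n).\tag{14}$$
On this event the block lasts $m$ steps.

Choose $w_H$ from Definition 5 at horizon $n-m$, with level a large constant times $H\log n$. The loss within the block is $O(H)$. On the event (14), the continuation loss exceeds $\Psi_{n-m}^*$ by $\lessapprox H$. The complementary event contributes $O(1)$ in expectation. This proves (12).

*Step 2: The least loss.* In each state, take the bounded pair from Lemma 3 and mix it with $p^{\sharp,s}$ at weight $\varepsilon$. Call the result $p^{\bullet,s}$. By (3), Lemma 1 and $B_\nu+\varepsilon\to0$, these pairs form an $H$-scheme with $H=n(B_\nu+\varepsilon)$. This level has the order of a positive power of $n$. Summing (12) over successive halvings of the horizon gives
$$\Psi_n^*\lessapprox n(B_\nu+\varepsilon),\tag{15}$$
which is the first assertion.

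*Step 3: The new price.* Let $p^{(1)},\ldots,p^{(d)}$ be the pairs in Definition 4 for the successor $\rho_{\nu+1}$, and let $s_l$ be the state of $p^{(l)}$. Form scheme $l$ from $p^\bullet$ by using $(1-\delta)p^{\bullet,s_l}+\delta p^{(l)}$ at $s_l$. Put $H_l=n(\bar L_\nu(p^{(l)})+\varepsilon)$. If $\delta$ is a small enough constant, (3) and Lemma 1 show that both $p^\bullet$ and scheme $l$ are $H_l$-schemes.

Let $\bar r^\bullet$ and $b^\bullet$ belong to $p^\bullet$, and define $\Gamma:\mathcal E\to\mathbb R^K$ by
$$\Gamma(v,f,t)=v+\sum_sf_sb^\bullet(s)-t\bar r^\bullet.$$
This map fixes $\mathbb R^K$ and annihilates the stage vectors of $p^\bullet$. Apply it to the stationary average of the stage vectors of scheme $l$. The result is
$$\bar r^{\,l}-\bar r^\bullet=q_l\delta\,\Gamma\varphi(x^{(l)}),$$
where $q_l\gtrsim1$ is the stationary probability of $s_l$ under that scheme. By (12) and (15), there are thus $w_l^0,w_l^1\in D_n$ with
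$$w_l^1-w_l^0=mq_l\delta\,\Gamma\varphi(x^{(l)}),\qquad\Psi_n(w_l^0),\ \Psi_n(w_l^1)\lessapprox H_l.$$

Every $v\in\mathbb R^K$ lies in the span of the stage vectors. Indeed, (8) shows that this span contains a vector $(w,O(1),n)$ for each attainable promise $w$. Take $w=nu$ and $w=n(u+v)$ with $u\in\mathcal V$ and $|v|\le\kappa$, subtract, divide by $n$, and let $n\to\infty$.

Now fix $H>0$, and suppose $\rho_{\nu+1}(v)+\varepsilon|v|\le H$ and $|v|\le n/C$. Apply $\Gamma$ to (4). For a suitable constant $C_1$ and large enough $C$, this gives
$$v=\sum_lt_l(w_l^1-w_l^0),\qquad|t_l|\le\theta_l:=\min\{C_1H/H_l,\ 1/(2d)\}.$$
Let $w^*$ attain $\Psi_n^*$, and define
$$w=\Big(1-2\sum_l\theta_l\Big)w^*+\sum_l\theta_l(w_l^0+w_l^1).$$
This point lies in $D_n$ and does not depend on $v$. The point $w+v$ is the convex combination with the same weight on $w^*$, weight $\theta_l-t_l$ on $w_l^0$, and weight $\theta_l+t_l$ on $w_l^1$. Hence
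$$\Psi_n(w+v)-\Psi_n^*\lessapprox\sum_l\theta_lH_l\lesssim H.$$
So $(\rho_{\nu+1},2\beta/3)$ is absorbing. ∎

## Appendix E: Proof of Lemma 6

*Lower bound.* Use Appendix A with $Q=\Pi$. Since $1/T=o(B_1)$, each visit to a state attaining the maximum in $B_1$ has $\ell(x_t)+\chi_t\gtrsim B_1$. Let $H$ be a small enough constant times $TB_1$. Then each such visit has $\ell(x_t)\ge H/T$ or $\chi_t\ge H/T$. The expected number of visits is $\gtrsim T$. By (2) and (9), $H\lesssim\Lambda+1$.

*Upper bound.* By Lemma 5, $(\rho_1,2/3)$ is absorbing. Run the block of Appendix D with the scheme $p^\bullet$. Here $\varepsilon=n^{-5/9}$ and $H\asymp nB_1$.

Split $\zeta_m=\zeta^\parallel+\zeta^\perp$ orthogonally in $\mathbb R^K$, with $\zeta^\parallel\in\mathbb R^K\cap\ker\Pi$. On the event (14),
$$\|\zeta^\parallel\|=n^{-1/3}|\zeta^\parallel|\lesssim n^{4/9}\log n.$$
Choose the terminal center from Definition 5 at this smaller level. It absorbs $\zeta^\parallel$ at an additional loss $\lessapprox n^{4/9}$.

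Since $\Psi_{n-m}$ is Lipschitz, adding $\zeta^\perp$ costs $O(|\zeta^\perp|)=O(|\Pi\zeta_m|)$. By (13) and orthogonality of martingale increments, this has expectation $O(H)$. The loss within the block and the complement of (14) contribute $O(H)$, as before.

Because $nB_1\gtrsim\sqrt n$, we conclude that $\Psi_n^*\le\Psi_{n-m}^*+O(nB_1)$. Summing over successive halvings gives $\Psi_n^*\lesssim nB_1$. ∎
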